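\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\DeclareMathOperator{\codim}{codim}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\Van}{\mathcal{J}}
\title{Sharp Bounds on the Number of Motion Segments\\ for Nonlinear Observability and Calibration\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This technical report determines how many constant-command segments one calibration trajectory needs in the worst case. Consider any real-analytic model with $n$ unknowns, counting both initial state and calibration parameters, whose commands range over a connected open set. For almost every choice of $2n$ commands and durations, the $2n+1$ outputs recorded at the segment boundaries distinguish all pairs of states that any piecewise-constant input can distinguish. If two fixed primitives, such as a straight line and an arc, are alternated, then $4n$ segments with almost any durations distinguish everything that those primitives can. The Hermann--Krener rank is attained at every state after $2n-1$ and $4n-2$ segments, respectively. For every $n\ge2$, polynomial examples show that these counts are optimal even when the output is recorded continuously; in the alternating case this assumes that the first primitive is prescribed. The upper bounds extend to smooth models that are analytic in the command, provided that the Lie derivatives of the output separate states and have full rank everywhere.
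\end{abstract}

\section{Introduction}
A mobile robot is often calibrated by driving a short sequence of constant commands and fitting its state and parameters to the measurements. Mishra~\cite{mishra} studies this problem for a bicycle model with unknown LiDAR extrinsics and steering bias. He reports that the observability matrices of a straight line and of an arc are each rank deficient, that their stack has full rank, and that calibration trajectories should therefore mix the two. A stacked matrix, however, describes two motions leaving the same state, and it tests only nearby alternatives. The vehicle drives one trajectory, chosen before the state is known. This raises a general question: how many primitives must be concatenated before that one trajectory determines everything that can be determined?

This report shows that, for analytic models, the worst-case answer depends only on the number $n$ of unknowns. It is $2n$ when the commands range over a connected open set, and $4n$ when two fixed primitives alternate in a prescribed order. The degree of the model plays no role, and neither does the order of the Lie derivatives needed in the rank test of Hermann and Krener~\cite{hk}. Almost every trajectory of this length works, so the durations and commands can be drawn at random near any nominal manoeuvre.

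The closest earlier results are those of Sussmann and Sontag. Sussmann~\cite{sussmann} proved that analytic systems have analytic \emph{universal} inputs, which distinguish all distinguishable pairs of states, and that universality is generic among smooth inputs. Andrieu et al.~\cite{andrieu} add an immersion property under stronger observability assumptions. Sontag~\cite{sontag02} proved that $2r+1$ generic experiments from an analytic family reveal as much about $r$ parameters as the whole family, each experiment being restarted from the same state. Together, the theorems of Sussmann and Sontag give $2n+1$ samples along a suitable analytic input, but they do not bound the number of pieces of a piecewise-constant one. The number $2n+1$ also occurs in the theorems of Takens~\cite{takens} and Aeyels~\cite{aeyels}, where the system itself is taken generic. Single-run identification has been studied for linear plants under switching controllers~\cite{bt} and for linearly parameterized models~\cite{boulle}. To our knowledge, no dimension-only bound on the number of segments of a universal input was known for general nonlinear systems.

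The difficulty is that each segment starts where the previous one ended, so the samples are not independent experiments. The proof replaces independence with a rank inequality along the trajectory. It draws on two classical ideas: the dimension count for incidence sets in~\cite{sussmann,sontag02}, and Krener's observation~\cite{krener} that a reachable set gains dimension until every available vector field is tangent to it. The report first states the results and proves the upper bounds. It then constructs models that attain them, and finally gives two consequences for calibration.

\section{Problem Setup and Segment Counts}
The model is
\[
\dot x=f_u(x),\qquad y=h(x)\in\R^p,\qquad x\in M,\qquad \dim M=n .
\]
Calibration parameters are components of $x$ with zero derivative. Manifolds are Hausdorff, second countable and without boundary, and all data are $C^\infty$. The model is \emph{analytic} if $M$, $h$ and each $f_u$ are real analytic. Two kinds of command set are considered.
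\begin{itemize}
\item[(C)] \emph{A continuum of commands.} The set $U\subset\R^q$ is open and connected, and $f$ is smooth in $(x,u)$. In charts, $f_u(x)$ and $D_xf_u(x)$ are analytic in $u$ for each fixed $x$. Segment $k$ is specified by $w_k=(u_k,t_k)\in U\times(0,\infty)$.
\item[(T)] \emph{Two primitives.} Here $U=\{1,2\}$ and the commands $u_k$ are $1,2,1,2,\dots$. Segment $k$ is specified by its duration $w_k=t_k\in(0,\infty)$, and we put $q=0$.
\end{itemize}
A \emph{program} is a tuple $w=(w_1,\dots,w_N)$. Programs form an open set $W\subset\R^{(q+1)N}$. A property is \emph{generic} if it holds outside a meagre subset of $W$ of Lebesgue measure zero.

Let $M_w$ be the open set of initial states whose solution exists throughout the program, and let $x_0=x,x_1,\dots,x_N$ be the states at the segment boundaries. For a nonempty set $I\subset\{0,\dots,N\}$ of sampling instants, define
\[
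S_I(x)=\big(h(x_k)\big)_{k\in I}\quad(x\in M_w),\qquad
\nu(I)=\begin{cases}|I|&\text{in case (C)},\\ \lceil |I|/2\rceil&\text{in case (T)}.\end{cases}
\]

Write $\Lie_u$ for the Lie derivative along $f_u$. The observation space $\Obs$ is the smallest real vector space of functions that contains the components of $h$ and is stable under every $\Lie_u$. Put
\[
x\sim x'\iff g(x)=g(x')\ \text{ for all }g\in\Obs,\qquad
\Nul_x=\bigcap_{g\in\Obs}\ker dg(x).
\]
For analytic models, $x\sim x'$ means that no piecewise-constant input distinguishes $x$ from $x'$, since the iterated Lie derivatives give the Taylor coefficients of the output in the durations. The Hermann--Krener rank condition is $\Nul_x=0$; it holds in particular when a stacked observability matrix has rank $n$. In case (T), $\Obs$ refers to the two primitives only. If a scalar command enters affinely, any two distinct values of it generate the same $\Obs$ as its whole range.

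\begin{theorem}\label{thm:main}
Let the model be analytic, in case \textup{(C)} or \textup{(T)}. For a generic program with $N$ segments, the following hold for every $I$.
\begin{itemize}
\item[\textup{(a)}] If $\nu(I)\ge n$, then $\ker dS_I(x)=\Nul_x$ for almost every $x\in M_w$.
\item[\textup{(b)}] If $\nu(I)\ge n+1$, then for almost every $x\in M_w$ and every $x'\in M_w$, $S_I(x)=S_I(x')$ if and only if $x\sim x'$.
\item[\textup{(c)}] If $\nu(I)\ge 2n$, then $\ker dS_I(x)=\Nul_x$ for every $x\in M_w$.
\item[\textup{(d)}] If $\nu(I)\ge 2n+1$, then for all $x,x'\in M_w$, $S_I(x)=S_I(x')$ if and only if $x\sim x'$.
\end{itemize}
For a smooth model in case \textup{(C)} or \textup{(T)}, statements \textup{(a)} and \textup{(c)} hold if $\Nul_x=0$ for all $x\in M$, and statements \textup{(b)} and \textup{(d)} hold if $\Obs$ separates the points of $M$.
\end{theorem}

When all $N+1$ samples are used, the resulting numbers of segments are as follows.
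\begin{center}
\begin{tabular}{lcc}
\hline
Property & Case (C) & Case (T)\\
\hline
(a) Rank attained at almost every state & $n-1$ & $2n-2$\\
(b) Global uniqueness at almost every state & $n$ & $2n$\\
(c) Rank attained at every state & $2n-1$ & $4n-2$\\
(d) Global uniqueness at every state & $2n$ & $4n$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:sharp}
Let $n\ge2$. For each of the eight entries of the table there is an analytic model on $\R^n$, with complete vector fields and scalar output, for which the property fails for \emph{every} program with fewer segments, even if $S_I$ is replaced by the entire output curve. The models for \textup{(a)} and \textup{(c)} have $\Nul_x=0$ everywhere, and in those for \textup{(b)} and \textup{(d)} the space $\Obs$ separates points. The models for \textup{(a)}, \textup{(c)} and \textup{(d)} are polynomial. In case \textup{(T)}, allowing programs to start with either primitive saves at most one segment.
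\end{theorem}

For larger finite sets of primitives we prove an upper bound, which is not claimed to be optimal when $m\ge3$.

\begin{theorem}\label{thm:finite}
Let an analytic model have $m\ge2$ primitives, applied in cyclic order. Let $N=(4n-1)(m-1)+1$ and $I=\{0,\dots,N\}$. Then the conclusions of \textup{(c)} and \textup{(d)} hold for generic durations.
\end{theorem}

\section{Observability Analysis along One Trajectory}
Uniqueness and rank are treated together by lifting the model to a manifold $Z$ of dimension $2n$, with vector fields $F_u$ and output $H$.
\begin{itemize}
\item For uniqueness, $Z=M\times M$, $F_u=(f_u,f_u)$ and $H(x,x')=h(x)-h(x')$.
\item For rank, $Z=TM$, $F_u(x,\xi)=(f_u(x),D_xf_u(x)\xi)$ and $H(x,\xi)=dh(x)\xi$.
\end{itemize}
In this section $\Lie_u$ differentiates along $F_u$. The observation space $\Obs_Z$ of the lift consists of the functions $g(x)-g(x')$, respectively $dg(x)\xi$, with $g\in\Obs$. Its common zero set is
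\[
K=\{(x,x'):x\sim x'\},\qquad\text{respectively}\qquad K=\{(x,\xi):\xi\in\Nul_x\}.
\]
Under the hypotheses of Theorem~\ref{thm:main}, $K$ is invariant under the flows in both time directions. In the analytic case, a function of $\Obs_Z$ restricted to an integral curve through a point of $K$ is analytic with zero Taylor series, so it vanishes. In the smooth case, $K$ is the diagonal or the zero section.

Let $\Omega\subset W\times Z$ be the open set of pairs $(w,z)$ for which the boundary states $z_0=z,z_1,\dots,z_N$ exist. They are smooth functions on $\Omega$. Fix $I$ and put
\[
\Bad=\{(w,z)\in\Omega:\ H(z_k)=0\text{ and }z_k\notin K\text{ for all }k\in I\}.
\]
By invariance of $K$, the fibre $\Bad_w$ consists of the pairs $x\not\sim x'$ with $S_I(x)=S_I(x')$, respectively of the vectors in $\ker dS_I(x)\setminus\Nul_x$.

We say that a set has \emph{dimension at most $d$} if countably many embedded smooth submanifolds of dimension at most $d$ cover it. For $d<0$ this means that it is empty. Theorem~\ref{thm:main} will follow from one estimate.

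\begin{proposition}\label{prop:dim}
For generic $w$, the set $\Bad_w$ has dimension at most $2n-\nu(I)$.
\end{proposition}

In steps 1--4, $Y\subset\Omega$ is an arbitrary embedded submanifold and
\[
e=\dim Y-\dim W .
\]
A point of $Y$ is \emph{regular} if the projection $Y\to W$ is a submersion there.

\subsection*{1) A Rank Inequality}
Fix a regular point $a\in Y$ and put $V=T_aY$. All differentials below are taken at $a$ and restricted to $V$. Write $dw_k=(du_k,dt_k):V\to\R^q\times\R$. The chain rule for segment $k$ gives
\begin{equation}\label{eq:chain}
dz_k=A_k\,dz_{k-1}+B_k\,du_k+F_{u_k}(z_k)\,dt_k,
\qquad A_kF_{u_k}(z_{k-1})=F_{u_k}(z_k).
\end{equation}
Here $A_k$ and $B_k$ are the derivatives of the flow with respect to the initial state and the command, and $A_k$ is invertible. Define
\begin{gather*}
T_k=dz_k(V)\subset T_{z_k}Z,\qquad d_k=\dim T_k,\\
\alpha_k=\codim dw_k(\ker dz_k),\qquad \beta_k=\codim dw_k(\ker dz_{k-1}),
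\end{gather*}
with codimensions taken in $\R^{q+1}$. Thus $\beta_k$ counts the linear constraints on segment $k$ when its starting state is held fixed, and $\alpha_k$ counts them when its final state is held fixed.

\begin{lemma}\label{lem:rank}
For $0\le i\le j\le N$,
\[
\sum_{k=i+1}^{j}(\alpha_k+\beta_k)\le d_i+d_j-2e .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, the maps $(dz_{k-1},dw_k)$ and $(dz_k,dw_k)$ have the same kernel. They therefore have the same rank on every subspace of $V$. On $V$ itself these ranks are $d_{k-1}+q+1-\beta_k$ and $d_k+q+1-\alpha_k$, so
\begin{equation}\label{eq:diff}
\alpha_k-\beta_k=d_k-d_{k-1}.
\end{equation}
Let $V_0=V$, $V_k=V_{k-1}\cap\ker dw_k$ and $\rho_k=\dim dz_k(V_k)$. By regularity, $\dim V_N=e$. The map $dz_0$ is injective on $V_N$ because $Y\subset W\times Z$, and $dz_k=A_k\cdots A_1dz_0$ there. Hence $e\le\rho_k\le d_k$.

Regularity also shows that $dw_k$ maps $V_{k-1}$ onto $\R^{q+1}$. On $V_{k-1}$ the rank of $(dz_k,dw_k)$ is therefore $q+1+\rho_k$, whereas the rank of $(dz_{k-1},dw_k)$ is
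\[
\rho_{k-1}+\dim dw_k(V_{k-1}\cap\ker dz_{k-1})\le\rho_{k-1}+q+1-\beta_k .
\]
Thus $\beta_k\le\rho_{k-1}-\rho_k$. Summing and using \eqref{eq:diff} gives
\[
\sum_{k=i+1}^{j}(\alpha_k+\beta_k)\le d_j-d_i+2(\rho_i-\rho_j)\le d_i+d_j-2e. \qedhere
\]
\end{proof}

Let $\tau=(0,1)\in\R^q\times\R$, the direction in which only the duration changes. Evaluating \eqref{eq:chain} on a vector with $dw_k=\tau$ gives two further facts:
\begin{equation}\label{eq:tangent}
\begin{aligned}
\tau\in dw_k(\ker dz_{k-1})&\ \Longrightarrow\ F_{u_k}(z_k)\in T_k,\\
\tau\in dw_k(\ker dz_{k})&\ \Longrightarrow\ F_{u_k}(z_{k-1})\in T_{k-1}.
\end{aligned}
\end{equation}

\subsection*{2) Trapped Sampling Instants}
Call an index $j$ \emph{trapped} at a regular point if one of the following holds:
\begin{itemize}
\item[(i)] $F_u(z_j)\in T_j$ for all $u\in U$;
\item[(ii)] we are in case (C), and some adjacent segment $k\in\{j,j+1\}\cap\{1,\dots,N\}$ satisfies $F_{u_k}(z_j)\in T_j$ and $du_k(\ker dz_j)=\R^q$.
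\end{itemize}
We show that indices of $I$ can be trapped only on a small part of $\Bad\cap Y$. This set need not be a manifold, so we use the following elementary notions. A subset of $Y$ is \emph{thin} if countably many embedded submanifolds of $Y$ of smaller dimension cover it. It is \emph{thick} if it is nonempty and none of its nonempty relatively open subsets is thin.

\begin{lemma}\label{lem:thick}
A subset of $Y$ that is not thin contains a thick subset. If a smooth function $\varphi:Y\to\R$ vanishes on a thick set $E$, then $d\varphi$ vanishes at every point of $E$.
\end{lemma}

\begin{proof}
Fix a countable base of $Y$. Remove from the given set all its thin intersections with basic open sets. The removed part is thin, so the remainder $E$ is nonempty. If $E\cap O$ is thin for a basic open set $O$, then the original set also has thin intersection with $O$, and so $E\cap O$ is empty. Hence $E$ is thick.

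For the second statement, $E\cap\{d\varphi\ne0\}$ is relatively open in $E$ and lies in the hypersurface $\{\varphi=0,\ d\varphi\ne0\}$. It is therefore empty.
\end{proof}

\begin{lemma}\label{lem:trap}
For each $j\in I$, the regular points of $Y$ that lie in $\Bad$ and at which $j$ is trapped form a thin set.
\end{lemma}

\begin{proof}
Suppose not. There are at most three ways of being trapped, so this set contains a thick set $E$ on which either (i) holds throughout or (ii) holds throughout with one fixed $k$. Let
\[
\Van=\{g\in C^\infty(Z):\ g(z_j)=0\text{ on }E\}.
\]
This vector space contains the components of $H$. We claim that it is stable under every $\Lie_u$. Let $g\in\Van$. By Lemma~\ref{lem:thick}, $dg(z_j)$ annihilates $T_j$ at every point of $E$. Under (i), this proves the claim.

Under (ii), let
\[
\Van'=\{G\in C^\infty(Z\times U):\ G(z_j,u_k)=0\text{ on }E\}.
\]
For $G\in\Van'$, Lemma~\ref{lem:thick} gives $\partial_zG\,dz_j+\partial_uG\,du_k=0$ on $E$. Restricting to $\ker dz_j$, which $du_k$ maps onto $\R^q$, shows that $\partial_uG(z_j,u_k)=0$ on $E$. Thus $\Van'$ is stable under partial differentiation in $u$.

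Now take $G(z,u)=dg(z)F_u(z)$. It belongs to $\Van'$ because $F_{u_k}(z_j)\in T_j$. At each point of $E$, the analytic function $u\mapsto G(z_j,u)$ therefore has zero Taylor series at $u_k$. Since $U$ is connected, it vanishes identically. Hence $\Lie_ug\in\Van$ for every $u$, as claimed.

It follows that $\Obs_Z\subset\Van$, so $z_j\in K$ on $E$. This contradicts $E\subset\Bad$.
\end{proof}

Suppose now that no index of $I$ is trapped at a given regular point. Then $d_j\le2n-1$ for every $j\in I$, since otherwise (i) holds. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:upper}
\Sigma:=\sum_{\min I<k\le\max I}(\alpha_k+\beta_k)\le 2(2n-1-e).
\end{equation}
The next two steps bound $\Sigma$ from below at such a point.

\subsection*{3) A Continuum of Commands: $U\subset\R^q$}
If $\alpha_k=\beta_k=0$, then \eqref{eq:tangent} shows that both $k-1$ and $k$ satisfy (ii).

If $\alpha_k+\beta_k=1$, at least one of them does. Indeed, suppose $\beta_k=0$ and $\alpha_k=1$. Then $F_{u_k}(z_k)\in T_k$ and $du_k(\ker dz_{k-1})=\R^q$, while $dw_k(\ker dz_k)$ is a hyperplane in $\R^q\times\R$. There are two possibilities.
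\begin{itemize}
\item The hyperplane contains $\tau$. Then $F_{u_k}(z_{k-1})\in T_{k-1}$, so $k-1$ is trapped.
\item The hyperplane does not contain $\tau$. Then it projects onto $\R^q$, so $du_k(\ker dz_k)=\R^q$ and $k$ is trapped.
\end{itemize}
For $\alpha_k=0$ and $\beta_k=1$, exchange the two ends of the segment in this argument.

Let $i<j$ be consecutive elements of $I$; neither is trapped. If $j=i+1$, segment $j$ contributes at least $2$ to $\Sigma$. If $j>i+1$, the distinct segments $i+1$ and $j$ contribute at least $1$ each. Thus $\Sigma\ge2(|I|-1)$, and \eqref{eq:upper} yields
\[
e\le 2n-|I|=2n-\nu(I).
\]

\subsection*{4) Two Alternating Primitives: Straight + Arc}
Let $j\in I$ with $\min I<j<\max I$. If $\beta_j=\alpha_{j+1}=0$, then \eqref{eq:tangent} places both $F_{u_j}(z_j)$ and $F_{u_{j+1}}(z_j)$ in $T_j$. These are the two primitives, so $j$ would satisfy (i). Hence $\beta_j+\alpha_{j+1}\ge1$ for each such $j$, and $\Sigma\ge|I|-2$. By \eqref{eq:upper}, $e\le2n-|I|/2$. Since $e$ is an integer, we again obtain
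\[
e\le 2n-\nu(I).
\]

\subsection*{5) Generic Programs}
\begin{proof}[Proof of Proposition~\ref{prop:dim}]
We prove by induction on $\dim Y$ that, for every embedded submanifold $Y\subset\Omega$, the fibre $(\Bad\cap Y)_w$ has dimension at most $2n-\nu(I)$ for generic $w$. The proposition is the case $Y=\Omega$.

The critical values of $Y\to W$ form a null set by Sard's theorem. This set is a countable union of compact sets, so it is also meagre. Over any other $w$, the fibre of $Y$ consists of regular points, and it is empty or a submanifold of dimension $e$. If $e\le2n-\nu(I)$, we are done.

Otherwise, steps 3 and 4 show that some index of $I$ is trapped at every regular point. By Lemma~\ref{lem:trap}, the regular points lying in $\Bad$ form a thin set. If $\dim Y=0$, this set is empty. If $\dim Y>0$, it is covered by countably many submanifolds of smaller dimension, and the induction hypothesis applies to each. A countable union of exceptional sets is still null and meagre.
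\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Invariance of $K$ shows that $x\sim x'$ implies $S_I(x)=S_I(x')$, and that $\Nul_x\subset\ker dS_I(x)$. For the converses, apply Proposition~\ref{prop:dim} to the appropriate lift and to each of the finitely many sets $I$.

Take $Z=M\times M$. If $\nu(I)\ge2n+1$, then $\Bad_w$ is empty, which is (d). If $\nu(I)\ge n+1$, it has dimension at most $n-1$. Its projection to the first factor then has measure zero, which is (b).

Take $Z=TM$. The set $\Bad_w\cap T_xM$ omits zero and is stable under multiplication by nonzero scalars, so it is empty or uncountable. If $\nu(I)\ge2n$, then $\Bad_w$ is countable and hence empty, which is (c). If $\nu(I)\ge n$, cover $\Bad_w$ by countably many submanifolds of dimension at most $n$. By Sard's theorem, almost every $x$ is a regular value of all their projections to $M$. For such $x$, the set $\Bad_w\cap T_xM$ is countable and hence empty, which is (a).
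\end{proof}

\subsection*{6) Finitely Many Primitives: $U=\{1,\dots,m\}$}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Steps 1 and 2 apply with $q=0$. Partition $\{1,\dots,N-1\}$ into $4n-1$ blocks of $m-1$ consecutive indices. At any regular point, either $d_0=2n$, or $d_N=2n$, or some block satisfies
\begin{equation}\label{eq:block}
\beta_j=\alpha_{j+1}=0\quad\text{for all $j$ in the block}.
\end{equation}
Otherwise Lemma~\ref{lem:rank} would give $4n-1\le4n-2-2e$, although $e\ge0$ at a regular point. By Lemma~\ref{lem:trap}, the first two alternatives hold only on a thin part of $\Bad\cap Y$.

Suppose that \eqref{eq:block} holds for a fixed block on a thick set $E\subset\Bad\cap Y$ of regular points. For $j$ in the block, let $\Van_j$ consist of the functions $g\in\Obs_Z$ with $g(z_j)=0$ on $E$. By \eqref{eq:tangent} and Lemma~\ref{lem:thick}, $\Van_j$ is stable under $\Lie_{u_j}$ and $\Lie_{u_{j+1}}$.

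If $j$ and $j+1$ both lie in the block, then $\Van_j$ and $\Van_{j+1}$ are both stable under $\Lie_{u_{j+1}}$. A function in either space is analytic along segment $j+1$ and has zero Taylor series at one end, so it vanishes at the other. Hence all the spaces $\Van_j$ of the block coincide. The common space contains the components of $H$ and is stable under all $m$ primitives. Thus $z_j\in K$ on $E$, a contradiction.

The regular points of $Y$ lying in $\Bad$ therefore form a thin set for every $Y$. The induction of step 5 shows that $\Bad_w$ is empty for generic $w$, for both lifts.
\end{proof}

\section{Ambiguity of Shorter Trajectories}
This section proves Theorem~\ref{thm:sharp}. The idea of realizing a prescribed annihilating vector as a secant comes from Sontag's lower bound for restarted experiments~\cite[Section~3]{sontag02}.

\subsection*{1) A Common Family of Models}
Let $r=n-1$, $x=(y,\theta)\in\R\times\R^r$ and $h(x)=y$. Each model is built from positive integers $\lambda_1,\dots,\lambda_r$ and an analytic function $P(\theta,v)$ on $\R^r\times\R$ satisfying
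\[
P(\theta,v)=P\big((v^{\lambda_1}\theta_1,\dots,v^{\lambda_r}\theta_r),1\big).
\]
In case (C), take $U=(0,\infty)$ and
\[
\dot y=(y-u)P(\theta,u),\qquad\dot\theta=0 .
\]
In case (T), take
\[
f_1:\ \ \dot y=1,\ \ \dot\theta_i=\lambda_i\theta_i;\qquad\qquad
f_2:\ \ \dot y=yP(\theta,1),\ \ \dot\theta=0 .
\]
All these vector fields are complete. The space $\Obs$ contains $y$. In case (C) it contains $(y-u)P(\theta,u)$ for all $u>0$. In case (T) it contains the functions $\Lie_1^j\Lie_2y$, which are the derivatives of $(y+s)P(\theta,e^s)$ at $s=0$. In both cases, therefore:
\begin{itemize}
\item $\Obs$ separates points if the function $P(\theta,\cdot)$ determines $\theta$;
\item $\Nul_x=0$ if $\partial_\theta P(\theta,\cdot)\eta$ is a nonzero function for every $\eta\ne0$.
\end{itemize}

For a fixed program, the whole output curve depends on the initial state only through $y(0)$ and numbers $P(\theta(0),v_k)$, and this dependence is smooth. We call the values $v_k>0$ the \emph{tests}. In case (C) there are $N$ tests, $v_k=u_k$. In case (T) there are $\lfloor N/2\rfloor$ tests, and $\log v_k$ is the time spent on $f_1$ before the $k$th use of $f_2$. In either case, a program shorter than the table entry for (a), (b), (c) or (d) has at most
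\[
r-1,\qquad r,\qquad 2r,\qquad 2r+1
\]
tests, respectively.

For (c) and (d), choose $y(0)=u_1$ in case (C) and $y(0)=-t_1$ in case (T). Then $y$ is constant during the first test for every $\theta$, so that test can be discarded. At most $2r-1$ and $2r$ tests remain. Below we renumber the tests and add arbitrary ones to reach the stated number.

Repeated tests and zero durations cause no difficulty. A program starting with $f_2$ is thus covered by prefixing an $f_1$-segment of duration zero, which gives the last sentence of Theorem~\ref{thm:sharp}.

\subsection*{2) Almost Every State: Properties (a) and (b)}
For (a), take $\lambda_i=i$ and $P=\sum_{i=1}^r\theta_iv^i$. Then $\Nul_x=0$ everywhere. Given $r-1$ tests, some $\eta\ne0$ satisfies $\sum_i\eta_iv_k^i=0$ for all $k$. At every state, the output curve has zero derivative in the direction $(0,\eta)$.

For (b), take $\lambda_i=i$ and $P=\sin\big(\sum_{i=1}^r\theta_iv^i\big)$, the response used in~\cite[Example~2.6]{sontag26}. Its values near $v=0$ determine $\theta$. Given $r$ tests, some $\eta\ne0$ satisfies $\sum_i\eta_iv_k^i\in2\pi\mathbb Z$ for all $k$. Indeed, the square matrix $(v_k^i)$ either has a nonzero kernel or is invertible. Every state $(y,\theta)$ then has the same output curve as $(y,\theta+\eta)$.

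\subsection*{3) Rank at Every State: Property (c)}
Take $\lambda_i=2i-1$ and $P=(1+\theta_1v)\sum_{i=1}^r\theta_iv^{2i-1}$. Then
\begin{equation}\label{eq:dP}
\partial_\theta P(\theta,v)\eta=\sum_{i=1}^r\Big(\eta_iv^{2i-1}+(\theta_1\eta_i+\eta_1\theta_i)v^{2i}\Big),
\end{equation}
so $\Nul_x=0$ everywhere. Given $2r-1$ tests, write
\[
v\prod_{k=1}^{2r-1}(1-v/v_k)=\sum_{j=1}^{2r}c_jv^j,\qquad c_1=1 .
\]
Set $\eta_i=c_{2i-1}$ for all $i$, $\theta_1=c_2/2$, and $\theta_i=c_{2i}-\theta_1\eta_i$ for $i\ge2$. Then \eqref{eq:dP} equals this polynomial and vanishes at every test. At this state, the output curve has zero derivative in the nonzero direction $(0,\eta)$.

\subsection*{4) Uniqueness at Every State: Property (d)}
Take $\lambda_1=1$, $\lambda_i=2i+1$ for $i\ge2$, and
\[
P=\theta_1^2v^2+\theta_1^3v^3+\theta_1^4v^4+(1+\theta_1v)\sum_{i=2}^r\theta_iv^{2i+1}.
\]
The coefficients of the odd powers determine $\theta$. Given $2r$ tests, write
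\[
Q(v)=v^2\prod_{k=1}^{2r}(1-v/v_k)=\sum_{j=2}^{2r+2}c_jv^j .
\]
Here $c_2=1$, $c_3=-\sum_kv_k^{-1}$ and $c_4=\sum_{k<l}(v_kv_l)^{-1}$, so $0<c_4/c_3^2<1/2$. By the intermediate value theorem, there is $s\in(0,1)$ with
\[
\frac{(1-s^2)(1-s^4)}{(1+s^3)^2}=\frac{c_4}{c_3^2}.
\]
Put
\[
\theta_1=\frac{c_3(1-s^2)}{1+s^3},\qquad\theta_1'=-s\theta_1,\qquad\gamma=\theta_1^2(1-s^2).
\]
Then $\theta_1\ne\theta_1'$, and substitution gives $\theta_1^j-(\theta_1')^j=\gamma c_j$ for $j=2,3,4$. For each $i\ge2$, solve the linear system
\[
\theta_i-\theta_i'=\gamma c_{2i+1},\qquad\theta_1\theta_i-\theta_1'\theta_i'=\gamma c_{2i+2},
\]
whose determinant is $\theta_1-\theta_1'\ne0$. Now $P(\theta,v)-P(\theta',v)=\gamma Q(v)$ vanishes at every test. The distinct states $(y(0),\theta)$ and $(y(0),\theta')$ therefore have the same output curve. This completes the proof of Theorem~\ref{thm:sharp}.\qed

\subsection*{5) Prescribed Switching Times}
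The freedom to perturb the durations is essential. Fix any $N$ and any segment boundaries $0=s_0<\dots<s_N$, and let $G(s)=\prod_{k=0}^N(s-s_k)$. Consider the four-state model with $u\in\R$,
\begin{gather*}
\dot s=1,\qquad\dot a_1=uG'(s),\qquad\dot a_2=u^2G'(s),\qquad\dot\theta=0,\\
h=\big(s,\ a_1,\ a_2,\ \theta\,(a_1^2-a_2G(s))\big).
\end{gather*}
Starting from $(0,0,0,\theta)$, we have $a_1=u_kG(s)$ and $a_2=u_k^2G(s)$ on segment $k$. The output is thus independent of $\theta$ for every choice of commands. Yet switching from $u=1$ to $u=0$ at a time $\sigma$ with $G(\sigma)\ne0$ makes the last output $\theta\,G(\sigma)(G(\sigma)-G(s))$, which reveals $\theta$. No bound in terms of $n$ is therefore possible when the switching times are fixed in advance.

\section{Consequences for Calibration}

\subsection*{1) Noise and Faulty Measurements}
Because Theorem~\ref{thm:main} holds for every set $I$, two additional segments compensate for one arbitrary measurement error. Distances on $M$ are taken in a fixed smooth embedding into Euclidean space.

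\begin{corollary}
Suppose that $\Obs$ separates points and $\Nul_x=0$ for all $x$. Let $s\ge0$ be an integer, and let $N=2n+2s$ in case \textup{(C)} or $N=4n+2s$ in case \textup{(T)}. For a generic program and every compact set $X\subset M_w$, there is a constant $\Lambda$ with the following property. If $x,x'\in X$ each match the same record of $N+1$ samples to within $\varepsilon$, except at $s$ or fewer instants each, then $|x-x'|\le\Lambda\varepsilon$.
\end{corollary}

\begin{proof}
Both states match the record on a common set $I$ with $|I|=N+1-2s$, so $\nu(I)=2n+1$. By Theorem~\ref{thm:main}, $S_I$ is an injective immersion. The ratio $|S_I(x)-S_I(x')|/|x-x'|$ has a positive lower bound for distinct $x,x'\in X$. This follows near the diagonal from the immersion property, and away from it from injectivity and compactness. There are finitely many sets $I$, so one constant serves for all.
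\end{proof}

\subsection*{2) Bicycle Model with a Single Range Sensor}
Consider the bicycle model of~\cite{mishra} at unit speed, but let the wheelbase $L>0$ be unknown, and replace the LiDAR pose by the range to one fixed beacon. Let $\zeta,\ell\in\mathbb C$ be the unknown positions of the beacon and the sensor in the vehicle frame. Let the steering bias satisfy $|b|<\pi/4$, and let the command $\delta_m$ range over a nonempty open subinterval of $(-\pi/4,\pi/4)$. Then
\[
\dot\zeta=-1-i\kappa\zeta,\qquad\kappa=\frac{\tan(\delta_m-b)}{L},\qquad h=|\zeta-\ell|^2,
\]
and the state $(\zeta,\ell,b,L)$ has dimension $6$.

\begin{corollary}
For generic commands and durations, twelve constant-steering segments and the thirteen exact ranges at their boundaries determine $(\zeta,\ell,b,L)$ uniquely, whatever its value.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(d), it suffices to show that $x\sim x'$ implies $x=x'$. Under a constant command with $\kappa\ne0$, and with $c=i/\kappa$, the output is
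\begin{equation}\label{eq:range}
|\zeta-c|^2+|\ell-c|^2-2\operatorname{Re}\big[e^{-i\kappa t}(\zeta-c)(\bar\ell+c)\big].
\end{equation}
For all but finitely many commands this is a nonconstant sinusoid of frequency $|\kappa|$. Equivalent states thus have the same function $\kappa(\delta_m)^2$, on all of $(-\pi/4,\pi/4)$ by analyticity. Its zero determines $b$, and its other values then determine $L$.

Next, \eqref{eq:range} determines $(\zeta-c)(\bar\ell+c)$ for infinitely many $c$, and hence the two roots $\zeta$ and $-\bar\ell$ of this quadratic, up to order. Equivalent states remain equivalent along a common motion. Choose a constant command under which $\zeta(t)$ moves, and a time at which $\zeta(t)\ne-\bar\ell'$. Matching roots at that time gives $\zeta(t)=\zeta'(t)$ and $\ell=\ell'$. Uniqueness of solutions gives $x=x'$.
\end{proof}

Concatenation is necessary in this example. The substitution $(\zeta,\ell)\mapsto(-\bar\ell,-\bar\zeta)$ preserves \eqref{eq:range} for every command, and by continuity it also preserves the output when $\kappa=0$. No collection of single lines and arcs restarted from the same state can remove this ambiguity.

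\section{Conclusion}
This report established the worst-case number of constant-command segments needed to calibrate an analytic model from one trajectory. With $n$ unknowns, $2n$ generic segments reveal everything that a connected open range of commands can reveal. With two primitives alternated in a prescribed order, the corresponding number is $4n$. The exact counts for attaining the observability rank, and for recovering almost every state, were also obtained for $n\ge2$.

For trajectory design, it is enough to count the unknowns, choose a manoeuvre with the corresponding number of segments, and perturb its free parameters at random. With probability one, any ambiguity that remains is shared by every piecewise-constant input built from the same commands.

The counts are worst-case values, and a particular vehicle may need fewer segments. The model, commands and durations are assumed to be known exactly. The analysis gives no estimate of the constant $\Lambda$ and no efficient method for inverting the sample map, and it leaves open the optimal count for three or more fixed primitives.

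\end{document}
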